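# A Short Proof of the Error Bound for Spectral Series Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral series estimator of Izbicki, Lee and Schafer expands a density ratio in estimated eigenfunctions of a kernel operator. The original proof of its error bound compares each estimated eigenfunction with its population counterpart, and so depends on eigenvector perturbation theory. Here we give a proof that never makes this comparison. It consists of one inequality for the $L^2$ norm in the empirical eigenbasis, applied twice. Beyond basic Hilbert space facts, it needs only Weyl's eigenvalue inequality and Markov's inequality. It also gives more than the original theorem: the constants are explicit, the eigenvalues need not be distinct, and the eigengap term disappears.

## 1 INTRODUCTION

Many statistical procedures require the ratio $\beta=f/g$ of two densities that are known only through samples from the corresponding distributions $F$ and $G$. The best-known example is reweighting under covariate shift (Shimodaira, 2000). Izbicki, Lee and Schafer (2014), henceforth ILS, estimate $\beta$ by a series in the top $J$ eigenfunctions of a kernel operator. Their main result, Theorem 1 of that paper, bounds the $L^2(G)$ loss of this estimator. Its proof runs through eleven lemmas and two intermediate theorems, and it imports eigenfunction perturbation bounds from Sinha and Belkin (2009).

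Related estimators have been studied as regularized inverse problems. For regression, see Bauer et al. (2007) and Dicker et al. (2016). For density ratios, see Que and Belkin (2013) and Gizewski et al. (2022). Nguyen et al. (2024) bound the error of general spectral filters pointwise and in the norm of the Reproducing Kernel Hilbert Space (RKHS), and Liu et al. (2026) obtain $L^2$ bounds for a relative density ratio. These last two analyses use exponential concentration and inequalities for fractional powers of operators, and they are indexed by a regularization parameter instead of a number of terms. Wahl (2018) treats principal component regression with a given number of terms, using excess risk bounds for PCA. We know of no published proof of the ILS theorem other than the original.

Here we prove that theorem by a direct calculation in the *empirical* eigenbasis. Splitting the error along the empirical spectrum is an idea we take from the regularization literature; the closest instances are the error decomposition of Nguyen et al. (2024, Section 4) and Lemma 1 of Wahl (2018). Our observation is that, after this split, one elementary inequality (Lemma 1 below) controls both bias and variance. No population eigenfunctions, fractional powers of operators, effective dimensions or exponential tail bounds are needed.

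Section 2 recalls the estimator. Section 3 states the ILS theorem and the finite-sample bound from which it follows. The complete proof is in the Supplementary Material.

## 2 THE SPECTRAL SERIES ESTIMATOR

Let $F\ll G$ be distributions on $\mathcal X\subseteq\mathbb R^d$, with $\beta=dF/dG$. The data are two independent i.i.d. samples, $x^F_1,\dots,x^F_{n_F}$ from $F$ and $x^G_1,\dots,x^G_{n_G}$ from $G$.

Fix a symmetric kernel $K$ with positive semidefinite Gram matrices and with $\kappa=\sup_xK(x,x)<\infty$. Write $\mathcal H$ for its RKHS, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal H$, and $K_x=K(x,\cdot)$. As usual, $K$ is taken to be measurable and $\mathcal H$ separable. Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of the compact operator on $L^2(G)$ given by
$$\mathbf Kh=\int h(y)K_y\,dG(y).$$

Let $v_1,v_2,\dots$ be orthonormal eigenvectors of the Gram matrix $[K(x^G_k,x^G_l)]_{k,l}$, with eigenvalues $\widehat\ell_1\ge\widehat\ell_2\ge\cdots$. When $\widehat\ell_j>0$, the $j$th Nyström basis function and its coefficient are
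$$\widehat\psi_j=\frac{\sqrt{n_G}}{\widehat\ell_j}\sum_{k=1}^{n_G}v_{jk}K_{x^G_k},\qquad \widehat b_j=\frac1{n_F}\sum_{k=1}^{n_F}\widehat\psi_j(x^F_k).$$
The estimator and its loss are
$$\widehat\beta_J=\sum_{j=1}^J\widehat b_j\widehat\psi_j,\qquad L=\int(\widehat\beta_J-\beta)^2\,dG.$$
If $\widehat\ell_J=0$, the estimator is undefined and we set $L=\infty$. Since $\beta\ge0$, every upper bound on $L$ also holds for the positive part of $\widehat\beta_J$, which is the version ILS use in practice.

## 3 THEORY

ILS work under three assumptions.

**Assumption 1.** $\beta\in L^2(G)$.

**Assumption 2.** $\lambda_1>\lambda_2>\dots>\lambda_J>0$.

**Assumption 3.** $\beta\in\mathcal H$. We write $c=\|\beta\|^2$.

Assumption 3 implies Assumption 1, because
$$|\beta(x)|=|\langle\beta,K_x\rangle|\le\sqrt{\kappa c}.\tag{1}$$
Put $\Delta_J=\min_{j\le J}(\lambda_j-\lambda_{j+1})$.

**Theorem 1 (ILS).** *Under Assumptions 1–3,*
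$$L\le J\left[O_P\!\left(\frac1{n_F}\right)+O_P\!\left(\frac1{\lambda_J\Delta_J^2\,n_G}\right)\right]+c\,O(\lambda_J).\tag{2}$$

ILS do not specify how $J$ may depend on the sample sizes. We prove (2) as $n_G\to\infty$, with $n_F$ arbitrary and with constants that do not depend on $J$. The proof covers every fixed $J$, and every varying $J$ for which the middle term
$$R=\frac{J}{\lambda_J\Delta_J^2\,n_G}$$
stays bounded, or even diverges more slowly than $\sqrt{n_G}$. This includes all cases in which (2) is informative, since the estimator $0$ already has bounded loss. Some such convention is necessarily part of the theorem: the Supplementary Material ends with an example showing that (2) is false for completely unrestricted $J$.

We deduce Theorem 1 from a stronger statement.

**Theorem 2.** *Suppose that Assumption 3 holds and $\lambda_J>0$. For all $n_F$, $n_G$ and $\delta\in(0,1)$, with probability at least $1-\delta-4\kappa^2/(n_G\lambda_J^2)$,*
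$$L\le\frac{8\sqrt{\kappa c}}{\delta}\cdot\frac{J}{n_F}+4c\lambda_J.\tag{3}$$

The first term in (3) comes from estimating $J$ coefficients. The second covers both the truncation and the estimation of the basis. There is no eigengap term because the proof never requires an individual eigenfunction to be estimated well.

For example, let $n_F=n_G=n$ and $\lambda_J\asymp J^{-2\alpha}$ with $\alpha>1/2$. Taking $J\asymp n^{1/(8\alpha+3)}$ in (3) recovers the ILS rate $O_P(n^{-2\alpha/(8\alpha+3)})$, without their condition on eigenvalue spacings. That rate is always slower than $n^{-1/4}$. Theorem 2 also allows $J\asymp(\sqrt n/\log n)^{1/(2\alpha)}$, which gives
$$L=O_P\big(n^{-1/2}\log n\big).$$
Up to the logarithm, this matches the squared error that Liu et al. (2026, Theorem 1) obtain for a relative density ratio in $\mathcal H$. We do not claim that it is optimal.

## 4 CONCLUSION

The error bound for the spectral series density ratio estimator follows from eigenvalue perturbation and two second-moment calculations. The same argument shows that the distinct eigenvalues and the eigengap term in the original statement are unnecessary. ILS also state a separate bound for a tensor-product likelihood estimator, which we have not considered.

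## Supplementary Material

**Notation and Standard Facts**

Define positive operators on $\mathcal H$ by
$$Th=\int h(x)K_x\,dG(x),\qquad \widehat Th=\frac1{n_G}\sum_{k=1}^{n_G}h(x_k^G)K_{x_k^G},$$
so that $\langle Tu,w\rangle=\int uw\,dG$. Let $\eta=\|T-\widehat T\|_{\rm op}$. The following three facts are standard (see, e.g., Rosasco et al., 2010). We include their justifications.

(a) *The Nyström functions diagonalize $\widehat T$.* For $\widehat\ell_j>0$, put $\widehat\lambda_j=\widehat\ell_j/n_G$. The eigenvector equation gives $\widehat\psi_j(x^G_k)=\sqrt{n_G}\,v_{jk}$. Hence $\widehat T\widehat\psi_j=\widehat\lambda_j\widehat\psi_j$ and $\langle\widehat T\widehat\psi_i,\widehat\psi_j\rangle=v_i^\top v_j$, so the functions
$$e_j=\widehat\lambda_j^{1/2}\,\widehat\psi_j$$
are orthonormal eigenvectors of $\widehat T$. Since $\widehat T$ has the same rank as the Gram matrix, we can complete them to an orthonormal basis $(e_j)$ of $\mathcal H$ using null vectors of $\widehat T$. For these we set $\widehat\lambda_j=0$.

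(b) *For all $j$, $|\widehat\lambda_j-\lambda_j|\le\eta$.* If $S:\mathcal H\to L^2(G)$ is the inclusion map, then $T=S^*S$ and $\mathbf K=SS^*$. So $T$ is compact and has the same nonzero eigenvalues as $\mathbf K$, with multiplicities. Now apply Weyl's inequality (Weyl, 1912): the $j$th largest eigenvalues of two compact positive operators differ by at most the operator norm of their difference.

(c) *$\mathbb E\,\eta^2\le\kappa^2/n_G$.* The operator $\widehat T$ is an average of $n_G$ i.i.d. operators $K_x\otimes K_x$, each with mean $T$ and Hilbert–Schmidt norm $K(x,x)\le\kappa$. Hence $\mathbb E\,\eta^2\le\mathbb E\|T-\widehat T\|_{\rm HS}^2\le\kappa^2/n_G$.

**Proof of the Bounds**

Let $\mathcal E=\{\eta\le\lambda_J/2\}$. This event depends only on the sample from $G$.

**Lemma 1.** *On $\mathcal E$ we have $\widehat\lambda_J\ge\lambda_J/2>0$, and every $h\in\mathcal H$ satisfies*
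$$\int h^2\,dG\le2\sum_{j\le J}\widehat\lambda_j\langle h,e_j\rangle^2+2\lambda_J\sum_{j>J}\langle h,e_j\rangle^2.$$

*Proof.* By (a),
$$\int h^2\,dG=\langle Th,h\rangle\le\langle\widehat Th,h\rangle+\eta\|h\|^2=\sum_j(\widehat\lambda_j+\eta)\langle h,e_j\rangle^2.$$
By (b), $\widehat\lambda_j\ge\lambda_J-\eta\ge\lambda_J/2\ge\eta$ for $j\le J$, and $\widehat\lambda_j+\eta\le\lambda_J+2\eta\le2\lambda_J$ for $j>J$. ∎

*Proof of Theorem 2.* We work on $\mathcal E$ and apply Lemma 1 twice. Put
$$\xi_j=\widehat b_j-\int\widehat\psi_j\,dF\quad(j\le J),\qquad r=(T-\widehat T)\beta.$$

First take $h=\widehat\beta_J-\beta$. For $j>J$ we have $\langle h,e_j\rangle=-\langle\beta,e_j\rangle$. For $j\le J$, since $dF=\beta\,dG$ and $T\beta=\widehat T\beta+r$,
$$\widehat\lambda_j^{1/2}\langle\widehat\beta_J,e_j\rangle=\widehat b_j=\xi_j+\langle T\beta,\widehat\psi_j\rangle=\xi_j+\widehat\lambda_j^{1/2}\langle\beta,e_j\rangle+\widehat\lambda_j^{-1/2}\langle r,e_j\rangle.$$
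Thus $\widehat\lambda_j\langle h,e_j\rangle^2\le2\xi_j^2+2\langle r,e_j\rangle^2/\widehat\lambda_J$, and Lemma 1 gives
$$L\le4\sum_{j\le J}\xi_j^2+\frac{4\|r\|^2}{\widehat\lambda_J}+2c\lambda_J\le4\sum_{j\le J}\xi_j^2+4c\lambda_J.\tag{4}$$
The last step uses $\|r\|^2\le c\eta^2\le c\lambda_J^2/4$ and $\widehat\lambda_J\ge\lambda_J/2$.

Next take $h=\widehat\psi_j$ with $j\le J$. Lemma 1 gives $\int\widehat\psi_j^2\,dG\le2$. Given the sample from $G$, the variable $\xi_j$ is a centered average of $n_F$ i.i.d. terms. So, by (1),
$$\mathbb E\big[\xi_j^2\,\big|\,x_1^G,\dots,x_{n_G}^G\big]\le\frac1{n_F}\int\widehat\psi_j^2\,\beta\,dG\le\frac{2\sqrt{\kappa c}}{n_F}.\tag{5}$$

By (4), (5) and Markov's inequality, the probability that $\mathcal E$ occurs and (3) fails is at most $\delta$. By (c) and Markov's inequality, $\mathbb P(\mathcal E^c)\le4\kappa^2/(n_G\lambda_J^2)$. ∎

*Proof of Theorem 1.* Whenever $n_G\lambda_J^2\to\infty$, Theorem 2 gives $L\le J\,O_P(1/n_F)+4c\lambda_J$, which implies (2). This condition clearly holds for fixed $J$. For varying $J$, the inequality $\Delta_J\le\lambda_J$ gives $R\ge1/(n_G\lambda_J^3)$, and hence
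$$\frac1{n_G\lambda_J^2}\le\left(\frac{R^2}{n_G}\right)^{1/3}\longrightarrow0.\qquad∎$$

**Remarks on Unrestricted $J$**

The proof is complete. These remarks only explain the convention on $J$ in Section 3.

Along an arbitrary sequence $(J,n_F,n_G)$, the bound (2) still holds for the capped loss $\min\{L,J/\lambda_J\}$. On $\mathcal E$ this follows from (4) and (5). Off $\mathcal E$ we have $J/\lambda_J\le4J\eta^2/(\lambda_J\Delta_J^2)$, and $\eta^2=O_P(1/n_G)$ by (c).

With neither a cap nor a restriction on $J$, the bound can fail. Let $\mathcal X=\mathbb Z\setminus\{0\}$, and let $G$ give mass $p_k\propto2^{-k^2}$ to each of $k$ and $-k$, for $k\ge1$. Let $u_k$ equal $1$ at $k$, $p_k^2$ at $-k$, and $0$ elsewhere. Set
$$K(x,y)=\sum_ku_k(x)u_k(y),\qquad\beta\propto\sum_k2^{-k}u_k.$$
The $u_k$ have disjoint supports, so they form an orthonormal basis of $\mathcal H$ that diagonalizes both $T$ and $\widehat T$. Thus $\lambda_k=p_k(1+p_k^4)$, $\Delta_J\asymp p_J$, and Assumptions 1–3 hold.

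Take $n_G=\lceil1/p_J\rceil$ and $n_F=n_G^2$, and let $J\to\infty$. With probability tending to one:

- the sample from $G$ contains $1,\dots,J-1$, because $Je^{-n_Gp_{J-1}}\to0$;
- it contains no $x$ with $|x|>J$, because $n_G\sum_{k>J}p_k\to0$;
- the sample from $F$ contains the point $J$, because $n_F2^{-J}p_J\to\infty$.

Moreover, the sample from $G$ contains $-J$ but not $J$ with probability
$$(1-p_J)^{n_G}-(1-2p_J)^{n_G}\longrightarrow e^{-1}-e^{-2}>0.$$
When all four events occur, $\widehat T$ has rank exactly $J$. Then $\widehat\beta_J$ is the pseudoinverse of $\widehat T$ applied to $n_F^{-1}\sum_kK_{x_k^F}$, and its value at the point $J$ is
$$\frac{n_F^{-1}\sum_ku_J(x_k^F)}{n_G^{-1}\sum_ku_J(x_k^G)^2}\ge\frac1{n_F\,p_J^4}\asymp p_J^{-2}.$$
Since $\beta$ is bounded and $G(\{J\})=p_J$, the loss is at least of order $p_J^{-3}$ with probability bounded away from zero. The right side of (2) is $O_P(Jp_J^{-2})=o_P(p_J^{-3})$, so (2) fails along this sequence.
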